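# A short proof of global convergence for the discrete Newton method with local variations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diniz-Ehrhardt, Gomes-Ruggiero, Lopes and Martínez analyzed a Newton-like method with nonmonotone backtracking in which the Jacobian error is at most proportional to the previous steplength. They proved that the residuals tend to zero if the Jacobian is Lipschitz continuous, the line search tolerances are summable, and the inverse Jacobians are bounded along a subsequence of the iterates. A shorter, self-contained proof is given under the same hypotheses. It rests on one observation: at each iteration of that subsequence, the current and the previous steplength cannot both be small. Their two further convergence theorems, under their additional assumptions, then follow in a few lines each.

**Key words:** Nonlinear systems, discrete Newton's method, nonmonotone line search, global convergence.

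## 1 Introduction

Consider the nonlinear system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. The method of Diniz-Ehrhardt, Gomes-Ruggiero, Lopes and Martínez [4] solves (1) with finite-difference Jacobians whose accuracy is tied to the last steplength. Its line search is of the tolerant kind introduced by Li and Fukushima [7] (see also [1]). The main theorem of [4], restated below as Theorem 1, gives global convergence when the Jacobian is Lipschitz continuous and has a bounded inverse along a subsequence of the iterates.

The proof in [4] treats two cases, according to whether the steplengths tend to zero. The first case is handled by summing a series. The second uses a limit along rejected trial steps and a bound on the inverses of the approximate Jacobians. Each case yields only a subsequence of vanishing residuals, which must then be extended to the whole sequence.

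We show directly that the second case never occurs. A short step forces an accurate Jacobian at the next iteration, and, under the bound on the inverse, an accurate Jacobian prevents another short step. Since the residual norms converge, a single passage to the limit ends the proof.

The tools are standard. The scalar fact behind the convergence of the residual norms is classical [3], and it is used with related line searches in [7, 9, 8, 6]. Bounding a backtracking steplength from below through an interval of acceptable values is familiar from inexact Newton methods [5]. The Taylor estimate is the same as in [4]. What this note adds is the bound on two consecutive steplengths, and the shorter argument it allows.

I know of no earlier proof of Theorem 1 other than that of [4]. Among related results, [6, Theorem 5] assumes uniformly bounded inverses of the approximate Jacobians and an inexact Newton condition at all large iterations. The analysis in [2], for residual methods, again uses a dichotomy on steplengths followed by an extension from a subsequence.

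Section 2 contains the algorithm and all the proofs, which use no result from the papers above. Section 3 gives conclusions.

Throughout, $\|\cdot\|$ is any norm on $\mathbb R^n$, matrices carry the induced norm, and $\mathbb N=\{0,1,2,\dots\}$.

## 2 Model algorithm and convergence

The setting is that of [4]. The Jacobian $J$ of $F$ satisfies

$$\|J(x)-J(y)\|\le L\|x-y\|\quad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

Integration along the segment from $x$ to $y$ gives

$$\|F(y)-F(x)-J(x)(y-x)\|\le \frac L2\|y-x\|^2. \tag{3}$$

Fix $\sigma\in(0,1)$, $0<\tau_{\min}<\tau_{\max}<1$, $c>0$, and tolerances $\eta_k$ with

$$\eta_k>0,\qquad \eta=\sum_{k=0}^\infty\eta_k<\infty. \tag{4}$$

**Algorithm 1 (Model algorithm of [4]).** Take any $x_0\in\mathbb R^n$ and put $\alpha_{-1}=1$. For $k=0,1,2,\dots$, perform the following steps.

`Step 1:` Choose a matrix $B_k$ with

$$\|B_k-J(x_k)\|\le c\,\alpha_{k-1}. \tag{5}$$

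`Step 2:` Find a solution $d_k$ of

$$B_kd_k+F(x_k)=0. \tag{6}$$

`Step 3:` Starting from $\alpha=1$, replace $\alpha$ by a number in $[\tau_{\min}\alpha,\tau_{\max}\alpha]$ as long as the test

$$\|F(x_k+\alpha d_k)\|\le(1-\sigma\alpha)\|F(x_k)\|+\eta_k \tag{7}$$

fails. Call the accepted value $\alpha_k$.

`Step 4:` Choose any $x_{k+1}$ with

$$\|F(x_{k+1})\|\le\|F(x_k+\alpha_kd_k)\|. \tag{8}$$

**Remarks.**

1. Step 3 terminates because $F$ is continuous and $\eta_k>0$. As in [4], saying that $\{x_k\}$ is generated by the algorithm presupposes that (6) is solvable at every iteration.

2. The local variations of [4] are one way of carrying out Step 4. Theorem 1 uses only (8), so $x_{k+1}$ may be far from $x_k$ and the iterates may be unbounded.

**Theorem 1** ([4, Theorem 1]). *Under (2) and (4), let $\{x_k\}$ be generated by Algorithm 1. Suppose that $J(x_k)$ is nonsingular and $\|J(x_k)^{-1}\|\le M$ for all $k$ in an infinite set $K_1\subset\mathbb N$. Then $\|F(x_k)\|\to0$, and every limit point of $\{x_k\}$ solves (1).*

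**Proof.** Put $r_k=\|F(x_k)\|$ and $R=r_0+\eta$. By (7) and (8),

$$r_{k+1}\le(1-\sigma\alpha_k)r_k+\eta_k. \tag{9}$$

So the nonnegative sequence $r_k+\sum_{j\ge k}\eta_j$ is nonincreasing and starts at $R$. Hence $r_k\le R$ and, since the tails of the series tend to zero, $r_k$ has a limit $\ell\ge0$.

Fix $\delta\in(0,1]$ with $2M(c+LMR)\delta\le1-\sigma$. We claim that

$$k\in K_1\ \text{ and }\ \|B_k-J(x_k)\|\le c\delta\quad\Longrightarrow\quad\alpha_k\ge\tau_{\min}\delta. \tag{10}$$

For such a $k$, (6) gives $J(x_k)d_k=-F(x_k)+e$, where $e=(J(x_k)-B_k)d_k$ has norm at most $c\delta\|d_k\|$. Thus $\|d_k\|\le Mr_k+Mc\delta\|d_k\|$, and $Mc\delta\le\frac12$ yields $\|d_k\|\le2Mr_k$. By (3), for $0<\alpha\le\delta$,

$$
\begin{aligned}
\|F(x_k+\alpha d_k)\|
&\le\|(1-\alpha)F(x_k)+\alpha e\|+\tfrac L2\alpha^2\|d_k\|^2\\
&\le(1-\alpha)r_k+2M(c+LMR)\delta\,\alpha r_k\ \le\ (1-\sigma\alpha)r_k .
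\end{aligned}
$$

So Step 3 rejects only values larger than $\delta$. Since $\alpha_k$ is either $1$ or at least $\tau_{\min}$ times a rejected value, (10) follows.

By (5) and (10), each $k\in K_1$ has $\alpha_{k-1}>\delta$ or $\alpha_k\ge\tau_{\min}\delta$. Therefore $\alpha_k\ge\tau_{\min}\delta$ for infinitely many $k$. Taking the limit in (9) along these indices gives $\ell\le(1-\sigma\tau_{\min}\delta)\ell$, so $\ell=0$. By continuity, $F$ vanishes at every limit point. □

**Remark.** The proof is quantitative. It shows that

$$\max\{\alpha_{k-1},\alpha_k\}\ge\tau_{\min}\delta\quad\text{for every }k\in K_1 .$$

Applying (9) twice therefore gives

$$r_{k+1}\le(1-\sigma\tau_{\min}\delta)\,r_{k-1}+\eta_{k-1}+\eta_k\quad\text{for every }k\in K_1,\ k\ge1 .$$

This completes the treatment of the main theorem. The other two theorems of [4] involve the following conditions. We keep (2), (4) and the notation $r_k$, $R$.

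**Assumption 1.** For some $c'>0$ and all $k$, $\ \|x_{k+1}-x_k\|\le c'\alpha_k\|d_k\|$.

**Assumption 2.** For all $k$, $\ \|B_k-J(x_k)\|\le c\min\{\alpha_{-1},\alpha_0,\dots,\alpha_{k-1}\}$.

**Assumption 3.** For some sequence $\gamma_k\to0$ and all $k$, $\ \eta_k\le\gamma_k\|F(x_k)\|$.

The next result is [4, Theorem 2], with the bound on the inverse required only for large $k$. This is the form needed in Theorem 3.

**Theorem 2.** *Let $\{x_k\}$ be generated by Algorithm 1 under Assumption 2. Suppose that $J(x_k)$ is nonsingular and $\|J(x_k)^{-1}\|\le M$ for all large $k$. Then $\bar\alpha=\inf_k\alpha_k>0$. If Assumption 3 also holds, then for each $\rho\in(1-\sigma\bar\alpha,1)$ we have $\|F(x_{k+1})\|\le\rho\|F(x_k)\|$ for all large $k$.*

**Proof.** Take $\delta$ as above, with $K_1$ containing all large $k$. If every $\alpha_k$ exceeds $\delta$, then $\bar\alpha\ge\delta$. Otherwise $\alpha_m\le\delta$ for some $m$, and Assumption 2 gives $\|B_k-J(x_k)\|\le c\delta$ for all $k>m$. By (10), $\alpha_k\ge\tau_{\min}\delta$ for all large $k$, so again $\bar\alpha>0$. Under Assumption 3, (9) gives

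$$r_{k+1}\le(1-\sigma\bar\alpha+\gamma_k)\,r_k, \tag{11}$$

which proves the last assertion. □

For the convergence of the iterates, we replace the isolation argument of [4] by the finite-length argument that appears, for a related method, in [6, Theorem 4(iv)].

**Theorem 3** ([4, Theorem 3]). *Let $\{x_k\}$ be generated by Algorithm 1 under Assumptions 1, 2 and 3. Suppose that every $B_k$ is nonsingular with $\|B_k^{-1}\|\le b$, and that $\{x_k\}$ has a limit point $x_*$ at which $J(x_*)$ is nonsingular. Then $x_k\to x_*$, $F(x_*)=0$ and $\bar\alpha=\inf_k\alpha_k>0$. Moreover, for each $\rho\in(1-\sigma\bar\alpha,1)$ and all large $k$,*

$$\|J(x_*)(x_{k+1}-x_*)\|\le\rho\,\|J(x_*)(x_k-x_*)\|. \tag{12}$$

**Proof.** Summing (9) gives $\sigma\sum_k\alpha_kr_k\le R$. By Assumption 1 and (6),

$$\sum_k\|x_{k+1}-x_k\|\le c'b\sum_k\alpha_kr_k<\infty .$$

So $\{x_k\}$ converges, and its limit must be $x_*$. Consequently $J(x_k)^{-1}$ exists and is bounded for large $k$. Theorems 1 and 2 give $F(x_*)=0$, $\bar\alpha>0$ and (11).

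Put $u_k=\|J(x_*)(x_k-x_*)\|$ and $\varepsilon_k=\frac L2\|J(x_*)^{-1}\|\,\|x_k-x_*\|$. By (3), $|r_k-u_k|\le\varepsilon_ku_k$. Hence (11) yields

$$(1-\varepsilon_{k+1})\,u_{k+1}\le(1-\sigma\bar\alpha+\gamma_k)(1+\varepsilon_k)\,u_k .$$

Since $\varepsilon_k\to0$ and $\gamma_k\to0$, (12) holds for large $k$. □

## 3 Conclusions

Under the hypotheses of Theorem 1, the accuracy rule (5) keeps one of the steplengths $\alpha_{k-1}$, $\alpha_k$ above a fixed positive constant for every $k\in K_1$. Combined with the convergence of the residual norms, this proves the global convergence theorem of [4] at full strength. The separate analysis of vanishing steplengths, the estimate of $B_k^{-1}$, and the extension from a subsequence of residuals to the whole sequence are no longer needed. The same implication (10) also gives the uniform steplength bound of Theorem 2.
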